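# Sequential Monte Carlo on the Path Space with O(log² T) Particles for Uniformly Stable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A particle filter approximates the posterior distribution of the whole trajectory of a signal, but the approximation deteriorates with time. Even for mixing models, the standard error bounds on the path space require a number of particles proportional to the time horizon $T$. We show that, for uniformly stable models, this requirement can be removed by changing only the selection step.

We introduce a biased selection scheme in which the particles branch, stay in genealogical order, and are periodically cut down to a window. Suppose that look-ahead ratios are bounded and that the filter forgets its initial state uniformly. Then $O(\log^2(T/\varepsilon))$ particles yield a trajectory whose law is within $\varepsilon$ of the posterior in total variation. Independent copies with $N$ particles in all have mean square error $O(\log^2(TN)/N)$ for every bounded function of the trajectory. In contrast, on one such model, every unbiased selection scheme has mean square error of order at least $\min(T/N,1)$. Any method which knows the model only through simulation needs order $\log(T/\varepsilon)$ particles in the worst case. Our scheme attains this order when the signal regenerates at bounded intervals.

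**Keywords:** Biased selection, Branching process, Filtering, Path degeneracy, Renewal theory, Sequential Monte Carlo.

## 1 Introduction

In many problems of Bayesian estimation the object of interest is the entire trajectory of a hidden signal. Often the signal can be simulated although its transition density cannot be computed. Sequential Monte Carlo (SMC) methods such as the bootstrap filter (Gordon, Salmond & Smith, 1993) are attractive in this situation. They extend $N$ paths by one step, weight them, select among them, and never return to the past.

Crisan & Doucet (2000) studied a general method of this type on the path space and gave a mean square error bound of the form $c_t\|f\|^2/N$. They observed that the selection step need not be unbiased, and they closed by asking for which models and algorithms $c_t$ can be taken independent of $t$. The present paper connects the observation with the question.

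For functions of the current state, time-uniform bounds are classical under mixing assumptions (Del Moral & Guionnet, 2001; Del Moral, 2004). On the path space, the available bounds for the bias and for the mean square error are of order $t/N$; see (Del Moral, Doucet & Peters, 2007) and, for non-compact spaces, (Del Moral, Gerber & Jasra, 2026). The ancestral lines coalesce, a phenomenon known as path degeneracy (Jacob, Murray & Rubenthaler, 2015; Brown, Jenkins, Johansen & Koskela, 2021). Averaging independent filters reduces the variance but keeps the bias of each filter (Vergé, Dubarry, Del Moral & Moulines, 2015). Recently, Golowich et al. (2026) studied how many particles a method needs to sample one path if it never goes back in time. They assume bounded look-ahead ratios but no forgetting. Their upper bounds are polynomial in the horizon and their lower bound is nearly logarithmic.

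The usual remedies for path degeneracy use more than forward simulation and selection, or give up the joint distribution. Markov chain Monte Carlo (MCMC) moves (Gilks & Berzuini, 2001) and backward simulation (Douc, Garivier, Moulines & Olsson, 2011) typically require transition densities. Backtracking (Sinclair & Jerrum, 1989) simulates earlier steps again. Fixed-lag smoothing (Olsson, Cappé, Douc & Moulines, 2008) approximates marginals and additive functionals.

Our aim is to find out what selection alone can achieve. The main results are as follows.

- We introduce *window selection*, a biased scheme which uses only the weights and the order of the particles. Suppose that look-ahead ratios are bounded and that the filter forgets uniformly at lag $\ell$. Then $O(\ell\log^2(T/\varepsilon))$ particles produce a path within $\varepsilon$ of the posterior in total variation, at any time up to $T$ (Theorem 1).

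- Under the same assumptions, independent copies of the method satisfy the path-space mean square error bound with $c_t$ replaced by $O(\ell\log^2(TN))$ for $t\le T$ (Theorem 2).

- The bias in the selection step is essential. With any unbiased scheme, $c_t$ must grow at least linearly, already for a model with independent binary states (Theorem 3).

- Any method which knows the model only through simulation needs order $\ell\log(T/(\ell\varepsilon))$ particles in the worst case (Theorem 4). If the signal regenerates at least once every $\ell$ steps, window selection needs only $O(\ell\log(T/\varepsilon))$, so the bounds match for $\ell\le\sqrt T$.

- For non-Markov models with exponentially fading memory and densities bounded above and below, $O(\log^3(T/\varepsilon))$ particles suffice (Corollary 1).

Several ingredients are borrowed. Independent branching appears in (Crisan, Del Moral & Lyons, 1999), and branching against running estimates of the normalizing constants in (Grassberger, 1997). The problem of locating a typical entry of a stationary sequence belongs to Palm theory (Thorisson, 2000; Holroyd & Peres, 2005). We also use a spine computation as in (Lyons, Pemantle & Peres, 1995) and a discrete form of the Post–Widder inversion formula (Widder, 1941). The lower bound exploits the link between fast simulation and analyticity found by Nacu & Peres (2005). To our knowledge, the selection scheme and the renewal estimate behind it (Lemma 5) are new.

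Section 2 fixes the model and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Section 5 applies them to two classes of models. Section 6 discusses their limitations. The Appendix contains the proofs.

## 2 Problem Statement

Let $X=\{X_t,\ t\ge0\}$ be a Markov chain on standard Borel spaces $E_t$, with transition kernels $M_t$. We take $E_0$ to be a single point, so that $M_1$ is the initial distribution. Let $g_t:E_t\to[0,\infty)$ be bounded measurable weight functions. The distributions of interest are

$$
\pi_t(dx_{1:t})\propto\prod_{u=1}^t g_u(x_u)\,M_u(x_{u-1},dx_u),
$$

and their normalizing constants are assumed positive.

In filtering, the observation record is fixed, $g_t$ is the likelihood of the $t$-th observation, and $\pi_t$ is the posterior distribution of the trajectory. Other importance distributions and non-Markov signals fit this notation once the state is enlarged to include the relevant part of the past.

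For $s\le t$ we define

$$
h_{s,t}(x)\triangleq E\Big[\prod_{u=s+1}^t g_u(X_u)\,\Big|\,X_s=x\Big],\qquad
\Phi_{s,t}(x,A)\triangleq\frac{E\big[1_A(X_t)\prod_{u=s+1}^t g_u(X_u)\mid X_s=x\big]}{h_{s,t}(x)} .
$$

Thus $h_{s,t}$ is the *look-ahead function*, and $\Phi_{s,t}(x,\cdot)$ is the filter at time $t$ started from $x$ at time $s$. We write $(\mu,f)\triangleq\int f\,d\mu$, $\|f\|\triangleq\sup|f|$ and $\|\mu-\nu\|_{TV}\triangleq\sup_A|\mu(A)-\nu(A)|$.

We consider algorithms which hold at most $N$ paths. At time $t$ each path is extended once according to $M_t$ and its weight is evaluated. A selection step then decides how many copies of each path are kept. The selection is *unbiased* if it keeps $N$ paths and, given everything generated before it, the expected number of copies of each path is $N$ times its normalized weight.

## 3 A Sequential Monte Carlo Method

### 3.1 Algorithm

The method has three positive integer parameters: a bound $B$ on the look-ahead ratios, a period $L$, and a precision $n$. They are chosen in Section 4. We set

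$$
K\triangleq432B^3,\qquad q\triangleq\frac1{48K^2L},\qquad m\triangleq\frac{12B(n+1)}q,\qquad
\alpha_t\triangleq\begin{cases}12B&\text{if }L\text{ divides }t,\\ 1&\text{otherwise.}\end{cases}
$$

Consider independent trials with success probability $q$, numbered from $0$. Let $p$ be the law of the index of the $(n+1)$-th success,

$$
p(j)\triangleq\binom jn q^{n+1}(1-q)^{j-n},\qquad j\ge0 .
$$

The particles form two groups. The *pilot* is an ordinary bootstrap filter. The *list* is an ordered sequence of paths whose positions are numbered from $0$, from left to right.

At time $t=0$.

**Step 0:** *Initialization*

- Let the pilot and the list each consist of $m$ copies of the empty path.

At time $t\ge1$.

**Step 1:** *Importance sampling step*

- Extend every path independently according to $M_t$ and evaluate its weight $g_t$.
- Let $\lambda_t$ be the average weight in the pilot.

**Step 2:** *Selection step*

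- Resample the pilot multinomially, using equal weights if $\lambda_t=0$.
- Replace the $i$-th entry of the list, whose current state is $x_t^{(i)}$, by
$$
\big\lfloor \alpha_t\,g_t(x_t^{(i)})/\lambda_t+U_t^{(i)}\big\rfloor \tag{1}
$$
adjacent copies, keeping the order of the entries. The $U_t^{(i)}$ are independent and uniform on $(0,1)$.
- Sample $J_t\sim p$ independently. The *output* $x^\star_{1:t}$ is the entry at position $J_t$.
- If $L$ divides $t$, *cut* the list: keep only the entries at positions $J_t,\dots,J_t+m-1$.

We say that the algorithm *fails* if $\lambda_t=0$, if the list would have more than $2Km$ entries, or if a requested position does not exist. After a failure the list is abandoned and the output is the first particle of the pilot.

### 3.2 Implementation Issues

**Cost.** The number of particles never exceeds

$$
N=3Km=1728\,BK^3(n+1)L. \tag{2}
$$

If a constant population is wanted, the unused places can be filled with copies that are then ignored. A time step costs $O(N)$ operations on average when paths are stored by pointers to their ancestors. No transition density is evaluated and no coordinate of a path is ever changed.

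**Branching.** A standard scheme divides each weight by a sum which contains that weight and the weights of its relatives. This typically creates a bias of order $1/N$ at every step. In (1) the divisor comes from the pilot, so the expected occupation measure of an uncut list is exactly proportional to $\pi_t$. The pilot only needs to estimate ratios of normalizing constants to within a constant factor.

**Cutting.** The cut restores the length of the list, and it is where the bias enters. By a renewal argument, an entry far from the left end looks like a typical entry. The error is governed by the dependence between that entry and the reproduction of the particles near the left end. The list is in genealogical order and grows slowly, so these particles are distant relatives of the entry. Their states have therefore forgotten the common ancestor.

## 4 Convergence Study

### 4.1 Bounds for the bias and the mean square error

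We work under the first of the following conditions and, unless stated otherwise, one of the other two.

**Assumptions.**

**1.** *Bounded look-ahead ratios.* For all $1\le u\le t$, $x\in E_u$ and $x'\in E_{u-1}$,
$$
g_u(x)\,h_{u,t}(x)\le B\,h_{u-1,t}(x').
$$

**2-A.** *Forgetting at lag $\ell$.* For all $s\ge0$ and $x,x'\in E_s$,
$$
\|\Phi_{s,s+\ell}(x,\cdot)-\Phi_{s,s+\ell}(x',\cdot)\|_{TV}\le1-1/B .
$$

**2-B.** *Regeneration.* Among any $\ell$ consecutive times there is a time $u$ such that $M_u(x,\cdot)$ does not depend on $x$. The algorithm need not know these times.

We call a model *uniformly stable* if it satisfies Assumptions 1 and 2-A. Conditions of this kind underlie the classical time-uniform bounds for the current state (Del Moral, 2004). Assumption 2-B implies 2-A. Assumption 1 implies that $h_{s,t}$ is positive and, after integration, that

$$
h_{s,t}(x)\le B\,h_{s,t}(x')\qquad\text{for all }x,x'\in E_s. \tag{3}
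$$

Throughout this subsection we fix a horizon $T$, all times are at most $T$, and Assumption 1 holds. We are in one of three cases:

- **(a)** Assumption 2-A holds and $L=14B^2\ell n$;
- **(b)** Assumption 2-B holds and $L=\ell$;
- **(c)** $L\ge T$.

The letter $C$ denotes constants which depend only on $B$.

We say that the pilot is *calibrated* if

$$
\frac1{3B}\le\frac{h_{s,t}(x)}{\lambda_{s+1}\cdots\lambda_t}\le3B\qquad\text{for all }s<t\le s+2L,\ x\in E_s. \tag{4}
$$

**Lemma 1** *The pilot is calibrated with probability at least $1-3T^2e^{-n}$.*

The pilot does not depend on the list. In Lemmas 2 to 5 we therefore condition on a calibrated pilot and treat the $\lambda_t$ as constants.

By *free branching* we mean extension followed by (1), with no cut and no limit on the length. Let $Z_{s,t}(x)$ be the number of descendants at time $t$, under free branching, of one particle in state $x$ at time $s$. Particles are always counted after the copies have been made. For every bounded $f$, induction on $t$ gives

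$$
E\sum_{\text{descendants}}f(x_{1:t})=\Big(\prod_{u=s+1}^t\frac{\alpha_u}{\lambda_u}\Big)\,E\Big[f(X_{1:t})\prod_{u=s+1}^tg_u(X_u)\,\Big|\,X_{1:s}=x_{1:s}\Big]. \tag{5}
$$

It follows from (4), (5) and Assumption 1 that the numbers (1) are at most $36B^2+1\le K$, and that

$$
\frac1{3B}\le E\,Z_{s,t}(x)\le K\qquad\text{for }s\le t\le s+2L. \tag{6}
$$

For a bounded nonnegative integer variable $Z$, define the polynomial $\varphi_Z(z)\triangleq(1-Ez^Z)/(1-z)$.

**Lemma 2** *Let $Z=Z_{s,t}(x)$ with $s\le t\le s+2L$. Then, for complex $z$ with $|z-1|\le6q$,*

$$
|\varphi_Z(z)-EZ|\le\frac{|z-1|}{6q}\,EZ,\qquad\text{and}\qquad E\big[Z(1+3q)^Z\big]\le6K. \tag{7}
$$

*Moreover, the algorithm fails by time $T$ with probability at most $3Te^{-n/4}$.*

We next construct the ideal lists with which the algorithm is compared. They are indexed by $\mathbb Z$, and $\theta$ denotes the shift, $(\theta w)_i=w_{i+1}$. Let $\Pi_0$ be the law of the list of empty paths.

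Suppose that $\Pi_s$ has been defined, where $s$ is a multiple of $L$, and let $s<t\le s+L$. Draw a list from $\Pi_s$ and let it branch freely up to time $t$. Let $\xi_i$ be the number of descendants of entry $i$. Let $w$ be the resulting list, with position $0$ at the first descendant of the entries $0,1,2,\dots$. We define

$$
(\Pi_t,F)\triangleq\frac1{E\xi_0}\,E\sum_{j=0}^{\xi_0-1}F(\theta^jw). \tag{8}
$$

**Lemma 3** *The law $\Pi_t$ is shift invariant, and each of its entries has law $\pi_t$. If $J\sim p$ is independent of the rest, then for any $F\ge0$*

$$
E\,F(\theta^Jw)=E\sum_{j=0}^{\xi_0-1}F(\theta^jw)\,\varrho_j,\qquad
\varrho_j\triangleq\sum_{k\ge0}p(j+\xi_{-1}+\dots+\xi_{-k}). \tag{9}
$$

Comparing (8) with (9), we must show that the renewal sum $\varrho_j$ has an almost constant conditional mean given the entries to the right. To do so we go back one more period.

Let $r\triangleq\max(s-L,0)$ and consider the family of one particle in state $x$ at time $r$. For a member $c$ of this family at time $s$, consider the members at time $s$ which lie strictly to the right of $c$. Let $V(c)$ be their total number of descendants at time $t$. We put

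$$
A_x(z)\triangleq E\sum_cz^{V(c)},\qquad R_x(z)\triangleq\frac{A_x(z)}{\varphi_{Z_{r,t}(x)}(z)} .
$$

**Lemma 4** *Each $R_x$ is analytic and bounded by $C$ on the disc $|z-1|\le3q$. For real $z\in[1-3q,1)$ and all $x,x'\in E_r$,*

$$
|R_x(z)-R_{x'}(z)|\le Ce^{-7n}.
$$

Let $\Pi_t^+$ be the law under $\Pi_t$ of the entries at nonnegative positions. Let $S_{s,t}$ be the Markov kernel on one-sided infinite lists which performs free branching from $s$ to $t$ and then deletes the first $J\sim p$ entries. The next lemma, which is the main step, says that this deletion almost restores the ideal law.

**Lemma 5** *If $s$ is a multiple of $L$ and $s<t\le s+L$, then*

$$
\|\Pi_s^+S_{s,t}-\Pi_t^+\|_{TV}\le C\,2^{-n}.
$$

These lemmas lead to our main result.

**Theorem 1** *Suppose that Assumption 1 holds, and consider one of the cases (a), (b), (c). Then, for all $t\le T$,*

$$
\big\|\mathrm{Law}(x^\star_{1:t})-\pi_t\big\|_{TV}\le C\,T^2e^{-n/4}.
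$$

*In particular, for $\varepsilon\le1/2$, the error is at most $\varepsilon$ with*

- *$N\le C\ell\log^2(T/\varepsilon)$ particles under Assumption 2-A;*
- *$N\le C\ell\log(T/\varepsilon)$ particles under Assumption 2-B;*
- *$N\le CT\log(T/\varepsilon)$ particles with no forgetting assumption.*

Given a total budget of $N\ge2$ particles, we take $n=\lceil8\log(TN)\rceil$ and $L$ as in case (a). We run as many independent copies of the algorithm as the budget allows, say $k$. Let $\pi_t^N$ be the empirical measure of their $k$ outputs.

**Theorem 2** *Suppose that Assumptions 1 and 2-A hold and that $N\ge C\ell\log^2(TN)$. Then, for all $t\le T$ and every bounded measurable function $f_t$ of the whole path,*

$$
E\Big[\big((\pi_t^N,f_t)-(\pi_t,f_t)\big)^2\Big]\le C\,\ell\log^2(TN)\,\frac{\|f_t\|^2}N .
$$

*Moreover, the joint law of the $k$ outputs at time $t$ is within $C/N$ of $\pi_t^{\otimes k}$ in total variation.*

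### 4.2 Lower bounds

The first lower bound shows that no unbiased scheme, however small its variance, can give such a result. Its proof is the classical loss-of-heterozygosity argument of population genetics.

**Theorem 3** *Let the $X_t$ be independent and uniform on $\{0,1\}$, with $g_1=1$ and $g_t(x)=1+x$ for $t\ge2$. This model satisfies Assumptions 1 and 2-B with $B=2$ and $\ell=1$. Let $\widehat\pi_t^N$ be the empirical measure of a filter with $N\ge2$ particles and any unbiased selection scheme. Then, for $f_t(x_{1:t})=2x_1-1$,*

$$
E\Big[\big((\widehat\pi_t^N,f_t)-(\pi_t,f_t)\big)^2\Big]\ge1-\Big(1-\frac1{16N}\Big)^{t-1}.
$$

*Moreover, both values of $x_1$ are still present at time $t$ with probability at most $Ne^{-(t-1)/(16N)}$.*

The last statement shows that reweighting the surviving particles cannot repair the damage.

The second lower bound applies to all selection schemes. Call an algorithm a *simulation method of width $N$* if it samples at most $N$ times from each kernel $M_t$, at states of its choice, and has no other access to the kernels. It may know the weight functions and the values of $B$, $\ell$, $T$ and $\varepsilon$.

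**Theorem 4** *There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le\ell\le T$ and $0<\varepsilon\le1/2$. Suppose that a simulation method of width $N$ returns a path whose law is within $\varepsilon$ of $\pi_T$ in total variation, for every model satisfying Assumptions 1 and 2-B with $B=7$ and lag $\ell$. Then*

$$
N\ge\ell\Big(c_0\log\frac T{\ell\varepsilon}-C_0\Big).
$$

Fix $B\ge7$, and let $\ell\le\sqrt T$ and $T/\varepsilon$ be large. By Theorems 1 and 4, the smallest sufficient number of particles is of exact order $\ell\log(T/\varepsilon)$ under Assumptions 1 and 2-B. Under Assumptions 1 and 2-A it lies between the orders $\ell\log(T/\varepsilon)$ and $\ell\log^2(T/\varepsilon)$.

## 5 Application

### 5.1 Mixing hidden Markov models

Suppose that there are probability measures $\nu_t$ and constants $\sigma\in(0,1]$ and $\gamma\ge1$ such that

$$
\sigma\nu_t\le M_t(x,\cdot)\le\sigma^{-1}\nu_t,\qquad\|g_t\|\le\gamma\,(\nu_t,g_t).
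$$

The weights may vanish, and the measures $\nu_t$ need not be known. Then $\sup h_{u,t}\le\sigma^{-2}\inf h_{u,t}$, and so

$$
g_u(x)h_{u,t}(x)\le\gamma\sigma^{-2}(\nu_u,g_u)\inf h_{u,t}\le\gamma\sigma^{-3}h_{u-1,t}(x').
$$

Also, $\Phi_{s,s+1}(x,\cdot)$ dominates $\sigma^2$ times a probability measure which does not depend on $x$. Hence Assumptions 1 and 2-A hold with $B=\lceil\gamma\sigma^{-3}\rceil$ and $\ell=1$. Window selection thus samples the joint smoothing distribution to accuracy $\varepsilon$ with $O(\log^2(T/\varepsilon))$ particles, in one forward pass. It needs only the likelihood and a simulator of the signal.

### 5.2 Non-Markov models with fading memory

Suppose now, as in (Crisan & Doucet, 2000), that both the dynamics and the weights depend on the whole path. Let the next coordinate have density $k_t(x_{1:t})>0$ with respect to a measure $\nu_t(dx_t)$, and let the weight be $g_t(x_{1:t})>0$. Assume that there are $\kappa<\infty$ and $\rho\in(0,1)$ such that, whenever two paths agree in their last $j\ge0$ coordinates,

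$$
\Big|\log\frac{k_t(x_{1:t})}{k_t(x'_{1:t})}\Big|+\Big|\log\frac{g_t(x_{1:t})}{g_t(x'_{1:t})}\Big|\le\kappa\rho^j. \tag{10}
$$

**Corollary 1** *Under (10), and for $\varepsilon\le1/2$, the parameters can be chosen so that $\|\mathrm{Law}(x_{1:t}^\star)-\pi_t\|_{TV}\le\varepsilon$ for all $t\le T$, with $N\le C'\log^3(T/\varepsilon)$ particles. The constant $C'$ depends only on $\kappa$ and $\rho$.*

## 6 Discussion

For uniformly stable models, the linear growth of the path-space error is caused by the selection rule. It cannot in general be avoided with unbiased selection, whereas a simple biased rule replaces it by polylogarithmic growth. The freedom to use biased selection can therefore reduce the required number of particles exponentially.

The results have limits. Assumptions 1 and 2-A are uniform in the state and in time, which excludes most models on non-compact spaces and models with static parameters. The algorithm needs values of $B$ and $\ell$ for which the assumptions hold. The constants were chosen to shorten the proofs: the factor in (2) is of order $B^{10}$, and we make no claim about performance at practical sample sizes. Finally, we have not determined whether the second logarithm is necessary under Assumption 2-A.

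## A Proofs of Lemmas and Theorems

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $G$ be analytic in a bounded domain and continuous on its closure. Suppose that $|G|\le M$ everywhere, and that $|G|\le M\delta$, with $\delta\le1$, on a closed part of the boundary. Then $|G(z)|\le M\delta^{\omega(z)}$, where $\omega(z)$ is the harmonic measure of that part seen from $z$.

**Proof of Lemma 1.** Let $\eta_u$ be the weighted empirical measure of the pilot's states at time $u$, from which it resamples, and let $\eta_0$ be the point mass on $E_0$. Given the pilot's history up to Step 1 at time $u-1$, its $m$ new states at time $u$ are independent with law $\eta_{u-1}M_u$.

Fix $s<t\le s+2L$. For $s<u\le t$, let $W_u$ be the average of $g_uh_{u,t}$ over these states, divided by $(\eta_{u-1},h_{u-1,t})$. By Assumption 1, $W_u$ is conditionally an average of $m$ independent variables in $[0,B]$ with mean $1$. Hoeffding's inequality gives $P(W_u<1/2)\le e^{-m/(2B^2)}$.

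Put $D_u=\log\max(W_u,1/2)$. Since $|D_u-(W_u-1)|\le(W_u-1)^2$, the conditional mean $\overline D_u$ satisfies $|\overline D_u|\le B/m$. Hence $\sum_u|\overline D_u|\le1/2$. Changing one state changes $D_u$ by at most $2B/m$. The bounded differences inequality then bounds the conditional mean of $e^{y(D_u-\overline D_u)}$ by $e^{y^2B^2/(2m)}$, for all real $y$. There are at most $2L$ values of $u$, so

$$
P\Big(\Big|\sum_uD_u\Big|>1\Big)\le2e^{-m/(16LB^2)}.
$$

We have $m\ge100B^2(n+1)L$, and there are at most $T^2$ pairs $(s,t)$. Therefore, outside an event of probability $3T^2e^{-n}$, all the $W_u$ are at least $1/2$ and $e^{-1}\le\prod_uW_u\le e$, for all pairs. In that case every $\lambda_u$ is positive and $W_u=\lambda_u(\eta_u,h_{u,t})/(\eta_{u-1},h_{u-1,t})$. Thus

$$
\prod_{u=s+1}^tW_u=\frac{\lambda_{s+1}\cdots\lambda_t}{(\eta_s,h_{s,t})},
$$

and (4) follows from (3). ■

**Proof of Lemma 2.** Write $b=6q=1/(8K^2L)$ and $v_u(x)=E(1+b)^{Z_{u,t}(x)}-1$. We show by backward induction that

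$$
v_u(x)\le b\,(1+2Kb)^{K(t-u)}\,EZ_{u,t}(x),\qquad s\le u\le t.
$$

This is clear for $u=t$. Since $(1+2Kb)^{2KL}\le e^{1/2}\le2$, the bound at time $u$ and (6) give $v_u\le2Kb$. If $X'$ is the new state of a particle and $\nu\le K$ its number of copies, then

$$
v_{u-1}(x)=E\big[(1+v_u(X'))^\nu-1\big]\le(1+2Kb)^K\,E\big[\nu\,v_u(X')\big].
$$

This completes the induction, and so $E(1+b)^Z-1\le2b\,EZ$.

Expanding this inequality gives $\sum_{j\ge2}E\binom Zjb^{j-1}\le EZ$. As $\varphi_Z(z)=\sum_{j\ge1}E\binom Zj(z-1)^{j-1}$, the first bound in (7) follows. The mean value theorem gives $Z(1+b/2)^Z\le(3/b)\big((1+b)^Z-1\big)$, which yields the second.

Now suppose that a period starts with $m$ entries, and condition on them. Let $S$ be their number of descendants at a given time of the period, before any cut, and let $\mu=ES$. By (4) to (6) we have $m/(3B)\le\mu\le Km$, and $\mu\ge4m$ at the end of the period. For real $|y|\le b$, independence and (7) give $E(1+y)^S\le\exp\big(\mu(y+y^2/b)\big)$. Markov's inequality with $y=\pm b/4$ shows that

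$$
P(S\ge2\mu)+P(S\le\mu/2)\le2e^{-\mu b/32}\le2e^{-3n/4},
$$

since $\mu b\ge24(n+1)$. The binomial Chernoff bound shows that $J_t<2(n+1)/q=m/(6B)$, except with probability $e^{-n/4}$.

Outside these events we have $J_t<S<2Km$, and $J_t+m<S$ at the end of the period, so no failure occurs. It remains to sum over $t\le T$. ■

**Proof of Lemma 3.** Every entry has descendants with a probability bounded away from zero, so $w$ is infinite in both directions. We argue by induction. If $\Pi_s$ is shift invariant, then the families of the entries form a stationary sequence. Let $w^{(k)}=\theta^{\xi_0+\dots+\xi_{k-1}}w$, which is the list built from this sequence shifted by $k$. For bounded $F$,

$$
\sum_{j=0}^{\xi_0-1}\big(F(\theta^{j+1}w)-F(\theta^jw)\big)=F(w^{(1)})-F(w).
$$

The right side has mean zero, so $\Pi_t$ is shift invariant. If entry $0$ has law $\pi_s$ under $\Pi_s$, then by (5) and (8) entry $0$ has law $\pi_t$ under $\Pi_t$.

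Position $J$ belongs to the family of exactly one entry $k\ge0$. Therefore

$$
E\,F(\theta^Jw)=\sum_{k\ge0}E\sum_{j=0}^{\xi_k-1}F(\theta^jw^{(k)})\,p(\xi_0+\dots+\xi_{k-1}+j).
$$

Shifting the $k$-th term back by $k$ gives (9). ■

**Proof of Lemma 4.** Let $Z^-$ and $Z^+$ be the sizes of the family at times $s$ and $t$, and let $Z^*=\max(Z^-,Z^+)$. By (7),

$$
E\big[Z^*(1+3q)^{Z^*}\big]\le12K. \tag{11}
$$

On the disc $|z-1|\le3q$ this bounds $|A_x|$ by $12K$. On the same disc, (6) and (7) give $|\varphi_{Z^+}|\ge1/(6B)$. The first claim follows.

If $s=0$, which covers case (c), then $E_r$ is a single point and the second claim is trivial. So let $r=s-L$ and fix a real $z\in[1-3q,1)$. Write $x_c$ for the state of $c$, and define a measure on $E_s$ by

$$
(\Lambda_x,f)=E\sum_cz^{V(c)}f(x_c).
$$

If $\xi(c)$ is the number of descendants of $c$ at time $t$, then telescoping gives

$$
1-z^{Z^+}=\sum_cz^{V(c)}\big(1-z^{\xi(c)}\big).
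$$

Given the family at time $s$, the variables $\xi(c)$ and $V(c)$ are independent. Consequently

$$
\frac1{R_x(z)}=\frac{(\Lambda_x,\phi)}{(\Lambda_x,1)},\qquad\text{where }\phi(y)=\varphi_{Z_{s,t}(y)}(z)\in\Big[\frac1{6B},K\Big].
$$

It therefore suffices to show that the normalized versions of $\Lambda_x$ and $\Lambda_{x'}$ are within $e^{-7n}$ in total variation.

Follow the ancestral line of $c$. At time $u$ it reaches a state $y$ and continues through one of $\nu$ copies. If $i$ copies lie to the right of that one, their descendants contribute to $z^{V(c)}$ a conditionally independent factor of mean $a_u(y)^i$, where $a_u(y)=Ez^{Z_{u,t}(y)}$. Summing over the possible lines, one generation at a time, we get

$$
(\Lambda_x,f)=E\Big[f(X_s)\prod_{u=r+1}^s\widetilde g_u(X_u)\,\Big|\,X_r=x\Big],\qquad
\widetilde g_u(y)=E\sum_{i=0}^{\nu-1}a_u(y)^i,
$$

where $\nu$ is distributed as (1) for a particle in state $y$ at time $u$. Jensen's inequality and (6) give $z^K\le a_u\le1$. Since $\nu\le K$, we can write $\widetilde g_u=(\alpha_u/\lambda_u)g_u\psi_u$ with $z^{K^2}\le\psi_u\le1$. Any product of at most $L$ factors $\psi_u$ lies in $[1/2,1]$, because $3qK^2L=1/16$.

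In case (b), one of the kernels $M_{r+1},\dots,M_s$ does not depend on its starting point. The expectation factorizes at that time, so the normalized $\Lambda_x$ does not depend on $x$.

In case (a), the normalized $\Lambda_x$ is the law at time $s$ of a Markov chain started at $x$. Its kernel from time $u$ to time $u+\ell$ is

$$
\widetilde\Phi(y,A)=\frac{E\big[1_A(X_{u+\ell})\prod_{i=u+1}^s(g_i\psi_i)(X_i)\mid X_u=y\big]}{E\big[\prod_{i=u+1}^s(g_i\psi_i)(X_i)\mid X_u=y\big]}\ \ge\ \frac1{2B}\,\Phi_{u,u+\ell}(y,A).
$$

Here we removed the $\psi_i$ at the cost of a factor $2$, and $h_{u+\ell,s}$ at the cost of a factor $B$, using (3). By Assumption 2-A, any two of the measures $\widetilde\Phi(y,\cdot)$ have a common part of mass at least $1/(2B^2)$. The period contains $14B^2n$ such kernels, so the total variation distance at time $s$ is at most $(1-1/(2B^2))^{14B^2n}\le e^{-7n}$. ■

**Proof of Lemma 5.** Let $0\le F\le1$ depend only on the entries at nonnegative positions. The left side of (9) is then $(\Pi_s^+S_{s,t},F)$.

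*Going back one period.* Draw a list from $\Pi_r$ and let it branch freely up to time $t$. We call the family of entry $0$ the *central family*, and the families of the entries $-1,-2,\dots$ the *left families*. Let $Z^-$ and $Z^+$ be the sizes of the central family at times $s$ and $t$.

Number the members of the central family at time $t$ by $d=0,\dots,Z^+-1$, from left to right. Let $F_d$ be the value of $F$ on the list seen from $d$. Let $\varrho(d)$ be the renewal sum in (9), computed with the origin of the time-$s$ list at the ancestor of $d$, and with $j$ the rank of $d$ among the descendants of that ancestor. Inserting the definition of $\Pi_s$ into (9) and (8) gives

$$
(\Pi_s^+S_{s,t},F)=\frac1{EZ^-}\,E\sum_dF_d\,\varrho(d),\qquad
(\Pi_t^+,F)=\frac1{EZ^+}\,E\sum_dF_d. \tag{12}
$$

For $s=0$ these identities hold with $Z^-=1$.

Let $\mathcal G$ be the $\sigma$-field generated by the list at time $r$ and by the families of the entries $0,1,2,\dots$. Then $Z^-$, $Z^+$ and the $F_d$ are $\mathcal G$-measurable. Given $\mathcal G$, the left families are independent and branch freely from the states $x_1,x_2,\dots$ of the entries $-1,-2,\dots$.

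For a time-$s$ particle $c$ in a left family, consider all the time-$s$ particles of the left families which lie strictly to its right. Let $\overline V(c)$ be their total number of descendants at time $t$. Suppose that $I$ members of the central family lie to the left of the ancestor of $d$ at time $s$. Separating the terms $k<I$ in (9), we obtain

$$
\varrho(d)=\varrho'(d)+\sum_cp\big(d+\overline V(c)\big), \tag{13}
$$

where $\varrho'(d)$ is a $\mathcal G$-measurable sum of at most $Z^-$ terms $p(j)$, each with $j\le Z^+$.

*The renewal generating function.* Let $U(z)=E\big[\sum_cz^{\overline V(c)}\mid\mathcal G\big]$ and $P_x(z)=Ez^{Z_{r,t}(x)}$. For real $z\in[1-3q,1)$, the independence of the left families gives

$$
(1-z)U(z)=(1-z)\sum_{i\ge1}A_{x_i}(z)\prod_{l<i}P_{x_l}(z)=\sum_{i\ge1}R_{x_i}(z)\,\big(1-P_{x_i}(z)\big)\prod_{l<i}P_{x_l}(z).
$$

By (6) and (7), $1-P_x(z)\ge(1-z)/(6B)$, so the coefficients of the $R_{x_i}(z)$ sum to one. Thus $(1-z)U(z)$ is a convex combination of the $R_{x_i}(z)$. In particular $U$, which is a power series with nonnegative coefficients, converges in the open unit disc.

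Fix a deterministic state $x\in E_r$, and put $R=R_x$ and $\Delta(z)=(1-z)U(z)-R(z)$. On the disc of centre $1-q$ and radius $q/2$ we have $|U(z)|\le U(1-q/2)\le C/q$, and hence $|\Delta|\le C$. On the real diameter of this disc, Lemma 4 gives $|\Delta|\le Ce^{-7n}$.

In the upper half of the unit disc, the semicircle has harmonic measure $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ at $\zeta$. For $|\zeta|\le1/2$ this is at most $\frac4\pi\arctan\frac12<\frac23$. The two-constants theorem, applied to each half of our disc, therefore yields

$$
|\Delta(z)|\le Ce^{-7n/3}\qquad\text{for }|z-(1-q)|\le q/4. \tag{14}
$$

*Inversion.* For $G$ analytic near $1-q$, define

$$
\mathcal LG=\frac{q^{n+1}}{n!}\,G^{(n)}(1-q).
$$

Then $\mathcal L[z^j]=p(j)$ and $\mathcal L[(1-z)^{-1}]=1$. If $G$ is analytic on the closed disc of centre $1-q$ and radius $aq$, Cauchy's inequality gives

$$
|\mathcal LG|\le q\,a^{-n}\max_{|z-1+q|=aq}|G(z)|. \tag{15}
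$$

Taking $G=z^j$ and $a=2$, we find $p(j)\le q2^{-n}(1+q)^j$. Hence $\varrho'(d)\le2^{-n}qZ^-(1+q)^{Z^+}$.

The conditional mean of the last sum in (13) is $\mathcal L[z^dU(z)]$, and

$$
z^dU(z)=\frac{R(1)}{1-z}+\frac{z^dR(z)-R(1)}{1-z}+\frac{z^d\Delta(z)}{1-z}.
$$

The first term contributes $R(1)$. The second is analytic on $|z-1|\le3q$, since its singularity at $1$ is removable. On the circle with $a=2$ we have $q\le|1-z|\le3q$ and $|z|\le1+q$, so by (15) it contributes at most $C2^{-n}(1+q)^d$. For the third term we use $a=1/4$. On that circle $|z|\le1$ and $|1-z|\ge3q/4$, so by (14) it contributes at most $C4^ne^{-7n/3}\le C2^{-n}$.

Combining these estimates, and writing $Z^*=\max(Z^-,Z^+)$, we get

$$
\big|E[\varrho(d)\mid\mathcal G]-R(1)\big|\le C2^{-n}(1+qZ^-)(1+q)^{Z^+}\le C2^{-n}(1+3q)^{Z^*}.
$$

*Conclusion.* We sum over the $Z^+$ values of $d$ and use (6), (11) and (12). With the deterministic constant $\beta=R(1)\,EZ^+/EZ^-$, this gives

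$$
\big|(\Pi_s^+S_{s,t},F)-\beta\,(\Pi_t^+,F)\big|\le C2^{-n}.
$$

The choice $F=1$ shows that $|1-\beta|\le C2^{-n}$, and the lemma follows. ■

**Proof of Theorem 1.** Condition on a calibrated pilot. Consider the ideal algorithm which starts from a one-sided infinite list and which, at each cut, deletes only the first $J_t$ entries. We couple it with the real algorithm by using the same $J_t$, and the same random variables for corresponding entries. Until the real algorithm fails, its list is an initial segment of the ideal list and the two outputs agree.

Let $s$ be the largest multiple of $L$ smaller than $t$. The ideal output at time $t$ is entry $0$ of a list with law

$$
\Pi_0^+S_{0,L}S_{L,2L}\cdots S_{s,t}.
$$

Markov kernels contract total variation. By Lemma 5, this law is therefore within $CT2^{-n}$ of $\Pi_t^+$. By Lemma 3, entry $0$ has law $\pi_t$ under $\Pi_t^+$, whatever the values of the $\lambda_u$. Adding the probabilities in Lemmas 1 and 2 bounds the error by

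$$
3T^2e^{-n}+3Te^{-n/4}+CT2^{-n}\le CT^2e^{-n/4}.
$$

The particle counts follow from (2) with $n=\lceil4\log(CT^2/\varepsilon)\rceil$, taking $L=T$ in case (c). ■

**Proof of Theorem 2.** One copy uses $N_1\le C\ell\log^2(TN)$ particles, and $k=\lfloor N/N_1\rfloor\ge N/(2N_1)$. The outputs are independent. By Theorem 1 their common law is within $C/N^2$ of $\pi_t$. This proves the statement on the joint law. It also bounds the bias of $(\pi_t^N,f_t)$ by $2C\|f_t\|/N^2$, while its variance is at most $\|f_t\|^2/k$. ■

**Proof of Theorem 3.** Let $a_t$ be the fraction of particles with $x_1=1$ after selection at time $t$. Let $\overline a_t$ be the total normalized weight of such particles just before that selection.

For $t\ge2$, the normalized weights are exchangeable and independent of the past. Each unnormalized weight has variance $1/4$ and their sum is at most $2N$. Hence the variance $v$ of one normalized weight is at least $(N-1)/(16N^3)$. The normalized weights sum to one, so their covariances equal $-v/(N-1)$. Given the past, $\overline a_t$ thus has mean $a_{t-1}$ and variance

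$$
\frac{N^2v}{N-1}\,a_{t-1}(1-a_{t-1})\ge\frac{a_{t-1}(1-a_{t-1})}{16N}.
$$

Unbiasedness and Jensen's inequality now give

$$
E[a_t(1-a_t)]\le E[\overline a_t(1-\overline a_t)]\le\Big(1-\frac1{16N}\Big)E[a_{t-1}(1-a_{t-1})].
$$

Since $(\pi_t,f_t)=0$, the mean square error equals $1-4E[a_t(1-a_t)]$, which proves the first claim. The second follows from Markov's inequality, because $a_t(1-a_t)\ge1/(2N)$ when both values are present. ■

**Proof of Theorem 4.** Divide time into $k=\lfloor T/\ell\rfloor$ episodes of length $\ell$, followed by a remainder. Episode $e$ has a parameter $u_e\in[-1/2,1/2]$, and the remainder has parameter $0$. At the first step of an episode a fair bit $b_e$ is drawn, and it is kept in the state throughout the episode. At every step a coin is drawn which equals $1$ with probability $(1+b_eu_e/\ell)/2$ and $0$ otherwise. The state consists of the bit and the coin, and the weight is the coin.

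Assumption 2-B holds by construction. The ratio in Assumption 1 is at most $2(1+\frac1{2\ell})^\ell(1-\frac1{2\ell})^{-\ell}\le7$. Under $\pi_T$ the bits $b_1,\dots,b_k$ are independent, and $b_e=1$ has probability

$$
f(u_e)=\frac{y(u_e)}{1+y(u_e)},\qquad y(u)=(1+u/\ell)^\ell .
$$

All the simulations can be generated in advance. The parameter $u_e$ then enters only through a vector $D_e$ of $N\ell$ independent coins with mean $(1+u_e/\ell)/2$.

*One episode.* For $\chi:\{0,1\}^{N\ell}\to[0,1]$, let $Q_\chi(u)$ be the mean of $\chi(D_1)$ when $u_1=u$. Define

$$
\delta=\min_\chi\max_{|u|\le1/2}|Q_\chi(u)-f(u)|,
$$

where the maximum is over real $u$. Fixing the other parameters and looking only at the first output bit shows that $\delta\le\varepsilon$.

The function $Q_\chi$ is a polynomial, and for complex $u$

$$
|Q_\chi(u)|\le\Big(\frac{|1+u/\ell|+|1-u/\ell|}2\Big)^{N\ell}\le e^{N|u|^2/(2\ell)} .
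$$

For a minimizing $\chi$, put $G=(1+y)Q_\chi-y$. Then $|G|\le3\delta$ on $[-1/2,1/2]$, and $|G|\le e^{6+8N/\ell}$ on $|u|\le4$. At $u^*=\ell(e^{i\pi/\ell}-1)$ we have $y=-1$, so $G(u^*)=1$.

Since $2\le|u^*|\le\pi$, the harmonic measure of the slit in $\{|u|<4\}\setminus[-1/2,1/2]$, seen from $u^*$, is bounded below by an absolute positive constant. The two-constants theorem gives an absolute $C_1$ such that

$$
\delta\ge e^{-C_1(1+N/\ell)}. \tag{16}
$$

*Many episodes.* By the minimax theorem, there is a law for a pair $(u,\tau)\in[-1/2,1/2]\times\{-1,1\}$ such that $E[\tau(f(u)-Q_\chi(u))]\ge\delta$ for all $\chi$. Draw the pairs $(u_e,\tau_e)$ independently from this law. Put $v=E[\tau f(u)]$ and $\mu_e=E[\tau_e\mid D_e]$. Taking for $\chi$ the indicator of $\{\mu_e>0\}$ gives $E\mu_e^+\le v-\delta$.

Consider the statistic $S=\sum_e\tau_eb_e$. If the bits are drawn from $\pi_T$, its terms are independent with mean $v$. By Chebyshev's inequality, $P(S\le k(v-\delta/2))\le4/(k\delta^2)$.

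Suppose instead that the bits are those returned by the algorithm. Given all the $D_e$ and all the other randomness used by the simulations and the algorithm, the bits are fixed and the $\tau_e$ are independent with means $\mu_e$. Moreover,

$$
S\le\sum_e(\tau_e-\mu_e)b_e+\sum_e\mu_e^+ .
$$

The right side has mean at most $k(v-\delta)$ and variance at most $2k$. Hence $P(S>k(v-\delta/2))\le8/(k\delta^2)$.

For every value of the parameters, the two laws of the bits are within $\varepsilon\le1/2$ of each other. It follows that $k\delta^2\le24$. Together with $\delta\le\varepsilon$, this gives $\delta^3\le24\varepsilon/k\le48\ell\varepsilon/T$, and (16) completes the proof. ■

**Proof of Corollary 1.** In this proof, constants depend only on $\kappa$ and $\rho$. Let $\ell=\lceil n/\log(1/\rho)\rceil$. Define a truncated model by replacing, in $k_t$ and $g_t$, all but the last $\ell$ coordinates with those of a fixed reference path. This model still satisfies (10), and it is Markov when the state consists of the last $\ell$ coordinates.

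Put $B_0=e^{\kappa/(1-\rho)}$. By (10), the function $g_uh_{u,t}$ of the truncated model varies by a factor of at most $B_0$. This gives Assumption 1. The densities of $\Phi_{s,s+\ell}(x,\cdot)$ and $\Phi_{s,s+\ell}(x',\cdot)$ differ by a factor of at most $B_0^2$. This gives Assumption 2-A. We take $B=\lceil B_0^2\rceil$ and $L$ as in case (a), so that $N\le Cn^3$.

Run the algorithm with these parameters on both models. As long as the two runs hold the same paths, the logarithms of the transition densities, of the weights and of $\lambda_t$ differ by at most $\kappa\rho^\ell\le\kappa e^{-n}$. Also, $\alpha_tg_t/\lambda_t\le12Be^\kappa$ in both runs. Hence each extension, each draw of a pilot ancestor and each number (1) can be coupled so as to agree, except with probability $Ce^{-n}$. The laws of the two outputs are therefore within $CTNe^{-n}$ of each other.

The two posterior distributions are within $2T\kappa e^{-n}$ of each other. By Theorem 1 applied to the truncated model, the total error is at most $CT^2e^{-n/4}$. It remains to take $n$ of order $\log(T/\varepsilon)$. ■
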